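# Roy's largest root under rank-one alternatives: an exact stochastic representation and approximations uniform in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dharmawansa, Nadler and Shwartz approximated Roy's largest root, in five complex Wishart models with a rank-one signal, by simple functions of independent chi-squared variables. Their approximations require fixed dimensions and a diverging signal. We give an exact representation for all five models, built on one scalar continued fraction with independent chi-squared entries. Its truncations approximate the distribution to any order in the signal strength, and show that the earlier double-matrix formula omits a term. Ending the fraction with one Gaussian variable gives an approximation with a fixed number of variables, whose error bound is uniform in the dimension, the degrees of freedom and the signal, up to the Tracy–Widom window. A truncation of length slightly above the cube root of the dimension has superpolynomially small error for every threshold and every signal. We apply the representation to signal detection and to Rician channels.

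## 1. Introduction

Consider an $m\times m$ complex Wishart matrix $H$ with $n$ degrees of freedom, whose covariance or non-centrality carries a signal of rank one. Let $E$ be the identity if the noise covariance is known, and an independent $\mathcal{CW}_m(n_E,I)$ matrix if it is estimated. Roy's largest root $\ell_1$ is the largest eigenvalue of $E^{-1}H$. Its law gives the power of Roy's test and the outage probability of beamforming. Table 1 lists the five standard cases.

Exact formulas for this law take the form of determinants [15, 4, 5] or series of zonal polynomials [21]. When the dimensions grow proportionally, $\ell_1$ is asymptotically Gaussian above a phase transition [1, 18, 6]. Edgeworth corrections are known for spiked covariance matrices [25, 24].

For fixed dimensions and a diverging signal, Johnstone and Nadler [14] derived approximations by a few independent $\chi^2$ or $F$ variables. Dharmawansa, Nadler and Shwartz [7, Propositions 1–5] obtained the complex versions, which are our starting point. Those propositions give no bound on the error in the distribution function, and they lose accuracy as $m$ grows. In one example with $m=7$, the true power is $0.208$ and the approximation gives $0.107$ [21, Table 2].

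Section 2 strengthens the five propositions of [7] in four steps. Proposition 1 replaces them by one exact identity. Proposition 2 gives approximations of every order in the signal strength in the double-matrix cases. Propositions 3 and 4 remove the assumptions of fixed dimension and strong signal. Section 3 contains two applications, and the proofs are in the appendices.

In the single-matrix cases, Proposition 1 restates the bidiagonal model of [22, 8], in the spiked form used by Bloemendal and Virág [2]. Without a signal, double-matrix models with independent entries appear in [16, 11, 10]. To our knowledge, the identity for cases 3–5 and the error bounds are new. The analysis borrows the Riccati viewpoint of [20] and the drift and test-vector arguments of [17]. Cube-root truncation was proposed as a numerical device in [9].

Below, $\Gamma_a$ denotes a $\frac12\chi^2_{2a}$ variable, $\Gamma_0=0$, and $\Gamma_a(\omega)$ denotes $\frac12\chi^2_{2a}(2\omega)$.

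| Case | Model | $\varepsilon$ | Law of $A$ |
|---|---|---|---|
| 1 | $H\sim\mathcal{CW}_m(n,I+\lambda \mathbf v\mathbf v^\dagger)$, $E=I$ | 0 | $(1+\lambda)\Gamma_n$ |
| 2 | $H\sim\mathcal{CW}_m(n,I,\omega \mathbf v\mathbf v^\dagger)$, $E=I$ | 0 | $\Gamma_n(\omega)$ |
| 3 | $H$ as in case 1, $E$ Wishart | 1 | $(1+\lambda)\Gamma_n$ |
| 4 | $H$ as in case 2, $E$ Wishart | 1 | $\Gamma_n(\omega)$ |
| 5 | One canonical correlation $\rho$, groups of sizes $m\le n$, $N+1$ observations, $n_E=N-n$ | 1 | $\Gamma_n(\omega)$ with $\omega\sim\frac{\rho^2}{1-\rho^2}\Gamma_N$ |

*Table 1: The five cases, with unit noise variance and $\|\mathbf v\|=1$. In case 5, $\ell_1/(1+\ell_1)$ is the largest squared sample canonical correlation; see [7, Section 2.1] for this reduction.*

## 2. On the Exact and Approximate Distribution of the Largest Root

After a rotation, every case has the form $H=XX^\dagger$. The first row of the $m\times n$ matrix $X$ is $u^\dagger$, and its other entries are i.i.d. $\mathcal{CN}(0,1)$, independent of $u$. We allow $u$ to have **any** distribution and put $A=\|u\|^2$. We set $\varepsilon=0$ if $E=I$. Otherwise $\varepsilon=1$ and $\nu=n_E-m\ge0$. Write $F(x)=\Pr(\ell_1<x)$ for $x>0$.

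Take independent variables, also independent of $u$,
$$
g\sim\mathcal{CN}(0,I_n),\qquad B_j\sim\Gamma_{m-j},\qquad C_j\sim\Gamma_{n-j},\qquad S_j\sim\Gamma_{\nu+1+j},
$$
except that $S_j=1$ when $\varepsilon=0$. Let $J=\min(m-1,n)$ and $t_{J+1}=0$, and define
$$
t_j=\frac{B_j}{S_j-C_j\,\dfrac{1+\varepsilon t_{j+1}}{x-t_{j+1}}},\qquad j=J,\dots,1. \tag{2.1}
$$
We put $t_j=\infty$ if $t_{j+1}=\infty$ or if (2.1) does not give a number in $(0,x)$. The signal enters only through the function
$$
\Phi(t)=\Pr\Big(t+\frac{\|u+\sqrt{\varepsilon t}\,g\|^2}{S_0}<x\Big),\qquad \Phi(\infty)=0 .
$$

**Proposition 1.** *For all dimensions, all laws of $u$ and all $x>0$,*
$$
F(x)=\mathbb E\,\Phi(t_1). \tag{2.2}
$$
*The function $\Phi$ is nonincreasing. If $\varepsilon=1$ and $\Pi$ is Poisson with mean $A/x$ given $A$, then for $0\le t\le x$, with an independent binomial variable,*
$$
\Phi(t)=\Pr\big(\mathrm{Bin}(n+\nu,\,1-t/x)\ge n+\Pi\big). \tag{2.3}
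$$

Let $F_k(x)$ be the right side of (2.2) when the recursion is started from $t_{k+1}=0$, and let $F_k=F$ for $k\ge J$. The value of (2.1) increases with $t_{j+1}$ and decreases with $x$. Hence each $F_k$ is nondecreasing, and
$$
\Phi(0)=F_0(x)\ge F_1(x)\ge\dots\ge F(x). \tag{2.4}
$$

*Remark 1.* For $\varepsilon=0$, $F_1$ is the law of the larger root of $x=A+B_1+B_1C_1/(x-C_1)$. As $A\to\infty$ this root is $A+B_1+B_1C_1/A+O(A^{-2})$, which is the formula in Propositions 1 and 2 of [7].

*Remark 2.* Identity (2.2) holds for real data too, with the same proof, if $g$ is real and each $\Gamma_a$ is replaced by $\chi^2_a$. Our error bounds concern complex data.

From now on $m\ge2$, and $n_E>m$ when $\varepsilon=1$. We first consider the double-matrix cases in the regime of [7].

**Proposition 2.** *In cases 3, 4 and 5 let $\theta$ equal $1+\lambda$, $\omega$ and $\rho^2/(1-\rho^2)$, respectively. With $(m,n,n_E)$ fixed, as $\theta\to\infty$,*
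$$
\sup_x|F_k(x)-F(x)|=O(\theta^{-k-1})\qquad\text{for every }k\ge0 .
$$
*Moreover, $\sup_x|\Pr(L<x)-F(x)|=O(\theta^{-2})$, where*
$$
L=T+\frac{\|u+\sqrt T g\|^2}{S_0},\qquad T=\frac{B_1}{S_1}.
$$

*Remark 3.* In case 3, $L$ has the law of $\theta Q+T+QT$, where $Q=\Gamma_n/\Gamma_{\nu+1}$ is independent of $T$. Proposition 3 of [7] uses $\theta Q+T+a_3$ with a constant $a_3$. Let $f$ be the density of $Q$, which is bounded. Conditioning on $T$ and using dominated convergence gives, for $y>0$,
$$
\theta\,\big[\Pr(\theta Q+T+a_3<\theta y)-\Pr(L<\theta y)\big]\to f(y)\,(y\,\mathbb ET-a_3).
$$
So the error of that formula has exact order $\theta^{-1}$, whatever the constant. Replacing $a_3$ by $QT$ gives $O(\theta^{-2})$ with the same two $F$ variables.

We now let all parameters vary, with $n\ge2$. Put
$$
b=m-1,\quad c=n-1,\quad s=\mathbb ES_1,\qquad h(x)=\frac{sx-b-c}{2\sqrt{bc(1+\varepsilon x)}} .
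$$
Let $d=\min(b,c)$ if $\varepsilon=0$, and $d=\min(b,c,s)$ if $\varepsilon=1$. The function $h$ is increasing, and the solution $x_+$ of $h=1$ is the usual upper edge of the noise spectrum. For $x>x_+$ define $\kappa\in(0,1)$, $w$ and $\tau$ by
$$
\kappa^{1/2}+\kappa^{-1/2}=2h(x),\qquad w=\sqrt{bc(1+\varepsilon x)/\kappa},
$$
$$
\alpha_1=\frac1b+\frac1w,\quad \alpha_2=\frac\kappa c+\frac1w,\quad \alpha_3=\frac{\varepsilon x}{w},\qquad \tau^2=b\alpha_1^2+c\alpha_2^2+s\alpha_3^2 .
$$
Let $G_k(x)$ be the right side of (2.2) when the recursion is started from
$$
t_{k+1}=\frac{xb\tilde r}{w+b\tilde r},\qquad \tilde r=\Big(1+\frac{\tau Z}{\sqrt{1-\kappa^2}}\Big)_+ ,
$$
where $Z$ is an independent standard normal variable.

**Proposition 3.** *For each $k\ge1$ there is a constant $K_k$, depending only on $k$, such that for all $(m,n,n_E)$ with $J>k$, all laws of $u$ and all $x>x_+$,*
$$
|F(x)-G_k(x)|\le \frac{K_k\,\kappa^k}{\sqrt{d\,(1-\kappa)^3}} . \tag{2.5}
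$$

*Remark 4.* No relation among $m,n,n_E$ is needed. For fixed dimensions, $\kappa$ has order $x^{-2}$ if $\varepsilon=0$ and $x^{-1}$ if $\varepsilon=1$. For proportional $m,n,\nu$, the bound tends to zero once $x/x_+-1\gg d^{-2/3}$, that is, everywhere to the right of the Tracy–Widom window. Thus the single formula $G_1$ covers both the small-noise regime and the high-dimensional supercritical regime.

Longer truncations give higher accuracy in $d$ and also cover the window itself.

**Proposition 4.** *Let $p,\eta>0$. The following hold for all $(m,n,n_E)$ and all laws of $u$, with constants depending only on their subscripts.*

*(a) For $k\ge1$ and $x>x_+$,*
$$
0\le F_k(x)-F(x)\le K\sqrt d\,e^{-k(1-\kappa)/2}+K_p\,\big(d(1-\kappa)^3\big)^{-p}.
$$

*(b) If $k\ge d^{1/3+\eta}$, then $\sup_{x>0}|F_k(x)-F(x)|\le K_{p,\eta}\,d^{-p}$.*

*Remark 5.* By (a), $O(\log d)$ variables give an error below any prescribed power of $d$ when $\kappa$ is bounded away from one. Part (b) includes null, subcritical and critical signals. We have not computed numerical values for the constants.

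## 3. Applications

### 3.1. Signal Detection with an Arbitrary Waveform

Suppose that the samples are $s_j\mathbf v+\mathbf n_j$, with Gaussian noise and any waveform $(s_j)$ independent of the noise. After whitening, this is the model of Section 2. Gaussian and constant modulus signals are special cases. By (2.4), $1-F_k(x)$ is a guaranteed lower bound on the detection probability at threshold $x$. Proposition 4(b) controls the errors in the false alarm and detection probabilities along the whole ROC curve.

### 3.2. Antenna Allocation in a Rank-One Rician Channel

Consider the channel of [7, Section 4.3], with $m$ receivers, $n$ transmitters, Rician factor $K_R$ and scattering variance $\sigma_H^2$. Its outage probability is $F(x)$ in case 2, with $\omega=K_Rmn/\sigma_H^2$ and with $x$ independent of $(m,n)$. The advantage of equal numbers of antennas was observed in [15] and derived in [7] from an approximation for $\sigma_H\ll1$. That restriction is unnecessary.

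**Claim 1.** *For fixed $m+n$, and any $K_R$, $\sigma_H$ and threshold, the outage probability is minimized when $|m-n|\le1$.*

*Proof.* By transposition, it suffices to compare $(m,n)$ with $(m+1,n-1)$ when $m\le n-2$. The second pair has the larger $\omega$, and by (2.2) $F$ is nonincreasing in $\omega$. So we may take $\omega$ equal in both.

Let $z_1\ge\dots\ge z_m$ be the squared singular values of a common $m\times(n-1)$ block containing the signal. After a Gaussian column is appended, $\ell_1<x$ holds exactly when $z_1<x$ and $\sum_{i\le m}|g_i|^2/(x-z_i)<1$, with i.i.d. $\mathcal{CN}(0,1)$ variables $g_i$. Appending a row instead adds $\sum_{m<i<n}|g_i|^2/x$ to this sum, so the event becomes less likely. ∎

## A. Proofs

The auxiliary lemmas stated here are proved in Appendix B. The first one lets us replace a matrix by a scalar.

**Lemma 1.** *Fix an $n\times n$ matrix $W$ with $0\preceq W\prec xI$. Let $u$ be unitarily invariant, $g\sim\mathcal{CN}(0,I_n)$, and $e$ uniform on the unit sphere, all independent. Define $t$ by $(x-t)^{-1}=e^\dagger(x-W)^{-1}e$, and let $y=u+\sqrt\varepsilon\,W^{1/2}g$. Then*
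$$
y^\dagger(x-W)^{-1}y\ \overset d=\ \frac{\|u+\sqrt{\varepsilon t}\,g\|^2}{x-t}.
$$

*Proof of Proposition 1.* Multiplying $X$ on the right by an independent Haar unitary matrix, we may assume that $u$ is unitarily invariant. Let $X_2$ consist of the last $m-1$ rows of $X$, partition $E$ accordingly, and put $W=X_2^\dagger E_{22}^{-1}X_2$. Define $t$ by $(x-t)^{-1}=[(x-W)^{-1}]_{11}$ if $W\prec xI$, and put $t=\infty$ otherwise.

The event $\ell_1<x$ says that $\begin{pmatrix}E&X\\X^\dagger&xI\end{pmatrix}$ is positive definite. Eliminate the block $E_{22}$ and then the block $x-W$. The event becomes $\Theta>0$, where $\Theta=-\infty$ if $t=\infty$, and otherwise
$$
\Theta=E_{11\cdot2}-y^\dagger(x-W)^{-1}y,\qquad y=u-X_2^\dagger E_{22}^{-1}E_{21}.
$$
On this event, $\Theta^{-1}=[(E-H/x)^{-1}]_{11}$.

If $\varepsilon=1$, then $E_{11\cdot2}=E_{11}-E_{12}E_{22}^{-1}E_{21}\sim\Gamma_{\nu+1}$ is independent of $(E_{21},E_{22})$, and $E_{21}\sim\mathcal{CN}(0,E_{22})$ given $E_{22}$. If $\varepsilon=0$, then $E_{11\cdot2}=1$ and $y=u$. The law of $W$ is unitarily invariant, so Lemma 1 gives
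$$
\Theta\overset d=S_0-\frac{\|u+\sqrt{\varepsilon t}\,g\|^2}{x-t}, \tag{A.1}
$$
with $S_0,u,g,t$ independent. Thus $F(x)=\mathbb E\Phi(t)$.

We show by induction on $m$ that $t\overset d=t_1$. Both vanish if $m=1$. Otherwise write $X_2=[\xi,X']$, with first column $\xi$, and let $M=E_{22}-X'X'^\dagger/x$. Taking Schur complements in $\begin{pmatrix}E_{22}&X_2\\X_2^\dagger&xI\end{pmatrix}$ shows that $W\prec xI$ exactly when $M\succ0$ and $\xi^\dagger M^{-1}\xi<x$. In that case $t=\xi^\dagger M^{-1}\xi$.

Rotate $\xi$ onto the first axis. Then $t$ has the law of $B_1/\Theta'$, read as $\infty$ outside $(0,x)$. Here $\Theta'$ is the analogue of $\Theta$ for the model $(m-1,n-1,n_E)$ without signal, and is independent of $B_1$. In that model the first row is standard Gaussian, so (A.1) and the induction hypothesis give
$$
\Theta'\overset d=S_1-C_1\frac{1+\varepsilon t_2}{x-t_2}.
$$
For $n=1$ we have $\Theta'\overset d=S_1$ directly. This proves (2.2).

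Monotonicity of $\Phi$ is clear for $\varepsilon=0$, and for $\varepsilon=1$ it follows from (2.3). To prove (2.3), let $P$ be conditionally Poisson with mean $\|u+\sqrt t g\|^2/(x-t)$. Then $\Phi(t)=\Pr(P\le\nu)$, and a Gaussian integral gives
$$
\mathbb E[z^{P+n}\mid A]=\zeta^n e^{(A/x)(\zeta-1)},\qquad \zeta=\frac{(x-t)z}{x-tz}.
$$
Since $\zeta$ is a geometric generating function, $P+n$ is distributed as the number of trials needed for $n+\Pi$ successes, each of probability $1-t/x$. This is (2.3). ∎

For the error bounds we rescale the recursion. Assume $x>x_+$ and $1\le k<J$, and put $\Delta=1-\kappa$. The letters $K,\delta$ denote positive constants that may change from line to line, and $\lesssim$ hides such a constant. Unless stated otherwise, these depend only on the exponents $p,\eta$. In Lemmas 3 and 4(b) and in Proposition 3 they may also depend on $k$.

With $r_j=(w/b)\,t_j/(x-t_j)\in[0,\infty]$, (2.1) becomes $r_j=\psi_j(r_{j+1})$, where
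$$
\psi_j(r)=\frac{B_j/b}{a_j-\kappa rC_j/c},\qquad a_j=\frac{xS_j-B_j-C_j}{w}.
$$
Here $\psi_j(r)=\infty$ if $r=\infty$ or the denominator is not positive. Note that $sx-b-c=(1+\kappa)w$. For $j\le J'=\min(m,n)$ put
$$
U_{1j}=\alpha_1(B_j-b),\qquad U_{2j}=\alpha_2(C_j-c),\qquad U_{3j}=\alpha_3(s-S_j).
$$

Let $\varphi_0:[0,\infty]\to[0,1]$ be nonincreasing and right-continuous with $\varphi_0(\infty)=0$, and let $\varphi_j(r)=\mathbb E\varphi_{j-1}(\psi_j(r))$. We may assume $\Phi(0)>0$. The choice $\varphi_0(r)=\Phi\big(xbr/(w+br)\big)/\Phi(0)$ gives
$$
F=\Phi(0)\,\mathbb E\varphi_k(r_{k+1}),\qquad F_k=\Phi(0)\,\varphi_k(0),\qquad G_k=\Phi(0)\,\mathbb E\varphi_k(\tilde r). \tag{A.2}
$$

**Lemma 2.** *We have $\tau^2\lesssim1/d$. Let $\mathcal I=[0,1+\Delta/100]$. If $\max_iU_{ij}\le\Delta/100$, then $\psi_j$ is $(1-\Delta/2)$-Lipschitz on $\mathcal I$, and for $r\in\mathcal I$*
$$
\Big|\psi_j(r)-1-\kappa(r-1)-\sum_iU_{ij}\Big|\lesssim (r-1)^2+\sum_iU_{ij}^2. \tag{A.3}
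$$
*Let $\mathcal G$ be the event that $\max_iU_{ij}\le\Delta/100$ and $r_j\in\mathcal I$ for all $j\le J'$. For every $p$, $\Pr(\mathcal G^c)\lesssim(d\Delta^3)^{-p}$. If $\kappa\le1/2$, then also $\Pr(\mathcal G^c)\lesssim\tau^p$.*

**Lemma 3.** *We have $\sup_y|\Pr(r_{k+1}\le y)-\Pr(\tilde r\le y)|\lesssim(d\Delta^3)^{-1/2}$. If $\kappa\le1/2$, there is a coupling with $\mathbb E\min(|r_{k+1}-\tilde r|,1)\lesssim\tau/\sqrt d$.*

**Lemma 4.** *(a) The function $\varphi_1$ is $K\sqrt d$-Lipschitz on $[0,\infty)$.*

*(b) There is $R_0\ge4$, depending only on $k$, such that the following holds for $\kappa\le R_0^{-2}$. Put $R_1=1/(R_0\kappa)$ and $V(r)=\min(r,R_1)^{k+1}\mathbf 1\{r>R_0\}$. Then $\mathbb EV(r_{k+1})\lesssim\tau^2$, and*
$$
|\varphi_k(r)-\varphi_k(r')|\lesssim\Lambda_k\big[\min(|r-r'|,1)+V(r)+V(r')\big] \tag{A.4}
$$
*with $\Lambda_k=\kappa^k/\tau$. If $\varphi_0$ is $\Lambda\kappa$-Lipschitz with $\Lambda\ge1$, then (A.4) also holds with $\Lambda_k=\Lambda\kappa^{k+1}$.*

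*Proof of Proposition 2.* In this proof constants may depend on $(m,n,n_E)$. By (2.3), $\Phi(0)=\Pr(\Pi\le\nu)$ and $|\Phi'|\le(n+\nu)\Phi(0)/x$. As $x\to\infty$, $w\asymp x$ and $\kappa\asymp1/x$, so $\varphi_0$ is $O(\kappa)$-Lipschitz. For $1\le k<J$, (A.2) and Lemma 4(b) therefore give
$$
F_k(x)-F(x)\lesssim\Phi(0)(1+x)^{-k-1}.
$$
For bounded $x$ this bound follows from (2.4).

Next, $\Pr(L<x)=\mathbb E\Phi(T)$. On the event $S_1\ge2C_1/x$, the number $B_1/(S_1-C_1/x)$ exceeds $T$ by at most $2B_1C_1/(xS_1^2)$. Since $\mathbb ES_1^{-2}<\infty$, the complement of this event has probability $O(x^{-2})$. Hence
$$
0\le\Pr(L<x)-F_1(x)\lesssim\frac{\Phi(0)}{(1+x)^2},\qquad 0\le F_0(x)-\Pr(L<x)\lesssim\frac{\Phi(0)}{1+x}.
$$
If $n=1$, then $L$ is exact. Since $J\le n$, it remains to show that $\Phi(0)=\Pr(A<xS_0)\lesssim((1+x)/\theta)^p$ for $1\le p\le n$.

In case 3 this follows from $\Pr(\Gamma_n<y)\le y^p$. In case 4, $A<\omega/4$ forces the noise in $u$ to have squared norm at least $\omega/4$. So $\Pr(A<y)\lesssim((1+y)/\omega)^p$ for all $y,\omega>0$. Case 5 follows by averaging this bound, because $N>n$ implies $\mathbb E\Gamma_N^{-p}<\infty$. ∎

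*Proof of Proposition 3.* If $\kappa>R_0^{-2}$, then $\kappa^k\gtrsim1$. The claim then follows from (A.2) and the first part of Lemma 3, because $\varphi_k$ is monotone with values in $[0,1]$.

If $\kappa\le R_0^{-2}$, then $\mathbb EV(\tilde r)\lesssim\tau^{k+1}\lesssim\tau^2$. Applying (A.4) to the coupling of Lemma 3 gives
$$
|F-G_k|\lesssim\frac{\kappa^k}{\tau}\Big(\frac{\tau}{\sqrt d}+\tau^2\Big)\lesssim\frac{\kappa^k}{\sqrt d}.\qquad∎
$$

*Proof of Proposition 4.* We may assume $k<J$. Let $r'_j\le r_j$ be the sequence started from $r'_{k+1}=0$. On $\mathcal G$, Lemma 2 gives $r_2-r_2'\le2(1-\Delta/2)^{k-1}$. By Lemma 4(a), for any admissible $\varphi_0$,
$$
\varphi_k(0)-\mathbb E\varphi_k(r_{k+1})\lesssim\sqrt d\,e^{-k\Delta/2}+\Pr(\mathcal G^c). \tag{A.5}
$$
This proves (a).

For (b) we may assume that $\eta<1/3$ and that $d$ is large. Put $l=\lfloor d^{1/3+\eta}/4\rfloor$. Let $b_j,c_j,s_j$ be the means of $B_j,C_j,S_j$, and set
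$$
\gamma_j=\sqrt{b_jc_j(1+\varepsilon x)},\qquad h_j=\frac{s_jx-b_j-c_j}{2\gamma_j}.
$$
As $j$ grows, the numerator of $h_j$ increases and $\gamma_j$ decreases. Tracking whichever of $b,c,s$ equals $d$ shows that
$$
h_j\ge h_i\big(1+\delta(j-i)/d\big)\qquad\text{if } i\le j\le2l\text{ and }h_i>0. \tag{A.6}
$$
Let $x_*$ solve $h_l=1$.

Suppose that $x\ge x_*$. The levels $j\ge2l$ form the recursion of the model $(m-2l+1,\,n-2l+1,\,n_E)$. That model has effective dimension comparable to $d$, and by (A.6) it has $\Delta\gtrsim\sqrt{l/d}$. Apply (A.5) to it, with $\varphi_{2l-1}$ in place of $\varphi_0$ and with $k-2l+1\ge2l$ steps. Both $l\Delta$ and $d\Delta^3$ are at least $\delta d^{3\eta/2}$, so the error is below every power of $d$.

For $x\le x_*$ we have $0\le F_k(x)-F(x)\le F_k(x_*)$. So it suffices to bound the probability that the truncated recursion stays finite at $x=x_*$. If it does, the numbers $D_j=B_j(x-t_j)/t_j$, $j\le k$, are positive and satisfy
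$$
D_j=xS_j-B_j-C_j-(1+\varepsilon x)C_jB_{j+1}/D_{j+1},
$$
with the last term absent for $j=k$. They are the pivots of a symmetric tridiagonal matrix, which is therefore positive definite. With $v_j=\min(j,l-j)/l$, this forces
$$
Q=\sum_{j<l}\Big[(xS_j-B_j-C_j)v_j^2-2\sqrt{(1+\varepsilon x)C_jB_{j+1}}\;v_jv_{j+1}\Big]>0 .
$$
On the other hand,
$$
\mathbb EQ=\sum_{j<l}2\gamma_j\big[(h_j-1)v_j^2+v_j(v_j-v_{j+1})+O(1/d)\big]\le\gamma_l\Big(-\frac{\delta l^2}{d}+\frac Kl+\frac{Kl}{d}\Big).
$$
Here we used (A.6) for the first term and summation by parts for the second. Since $l^3\gg d$, the negative term dominates.

The calculation that proves $\tau^2\lesssim1/d$, applied at level $l$ with $\kappa=1$ and $w=\gamma_l$, gives $b+c+\varepsilon sx^2\lesssim\gamma_l^2/d$. Hence each centered summand of $Q$ has $L^p$ norm $\lesssim\gamma_l/\sqrt d$. Summands of equal parity are independent, so $\|Q-\mathbb EQ\|_p\lesssim\gamma_l\sqrt{l/d}$. Markov's inequality gives $\Pr(Q>0)\lesssim(d/l^3)^{p/2}$ for every $p$. ∎

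## B. Proofs of the Auxiliary Lemmas

*Proof of Lemma 1.* First let $u\sim\mathcal{CN}(0,\theta I)$. Then $y\overset d=\sqrt{\Gamma_n}\,(\theta+\varepsilon W)^{1/2}e$. Since
$$
(\theta+\varepsilon W)(x-W)^{-1}=(\theta+\varepsilon x)(x-W)^{-1}-\varepsilon I,
$$
the left side has the law of $\Gamma_n(\theta+\varepsilon t)/(x-t)$. So does the right side.

Now apply a bounded continuous function to both sides, and let $D(a)$ be the difference of the expectations when $u$ is uniform on the sphere $\|u\|^2=a$. Then $D$ is bounded and continuous. We have just shown that $\int_0^\infty D(a)a^{n-1}e^{-a/\theta}da=0$ for all $\theta>0$. Uniqueness of Laplace transforms gives $D\equiv0$. Averaging over $a$ proves the lemma. ∎

*Proof of Lemma 2.* Write $(\tau_1,\tau_2,\tau_3)=(\sqrt b\,\alpha_1,\sqrt c\,\alpha_2,\sqrt s\,\alpha_3)$. By the definition of $w$,
$$
(1+\varepsilon x)(b+c)/w^2\le2\kappa/\min(b,c). \tag{B.1}
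$$
Thus $\tau_1^2,\tau_2^2\lesssim1/\min(b,c)$. If $\varepsilon=1$, then $w\le sx\le2w+b+c$, so $\tau_3^2\le2\tau_3/\sqrt s+2/\min(b,c)$. Hence $\tau^2\lesssim1/d$.

We also have, for every $p$,
$$
\|(U_{ij})_+\|_p\lesssim\tau_i,\qquad \sum_i\sum_{j\le J'}\|(U_{ij})_+\|_p^2\lesssim1. \tag{B.2}
$$
The first bound holds because $U_{ij}$ is stochastically smaller than $U_{i1}$. In the second, each of $i=1,2$ has at most $2\min(b,c)$ terms. For $i=3$, at most $2d$ terms have $j\le2s$, and by Chernoff's bound the remaining norms are $\lesssim\alpha_3se^{-\delta j}$.

Put $\pi_1=1/(b\alpha_1)$ and $\pi_2=\kappa/(c\alpha_2)$, both in $(0,1)$. Dropping the index $j$, we have
$$
\psi(1+e)=\frac{1+\pi_1U_1}{D},\qquad D=1-\kappa e-(1-\pi_1)U_1-(1+\pi_2e)U_2-U_3. \tag{B.3}
$$
If $1+e\in\mathcal I$ and all $U_i\le\Delta/100$, then $D\ge1-\Delta/20$. Therefore
$$
0\le\psi'=(1+\pi_1U_1)(\kappa+\pi_2U_2)/D^2\le1-\Delta/2.
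$$
The identity $\psi(1+e)-1=(\kappa e+\sum_iU_i+\pi_2eU_2)/D$ gives (A.3).

Let $\mathcal G_0$ be the event that all $U_{ij}\le\delta_0\Delta$, for a small absolute constant $\delta_0$. By (B.2), for $p\ge6$,
$$
\Pr(\mathcal G_0^c)\lesssim\tau^{p-2}\Delta^{-p}\lesssim(d\Delta^3)^{-p/3}.
$$
If $\kappa\le1/2$, then on $\mathcal G_0$ each $\psi_j$ is $3/4$-Lipschitz on $\mathcal I$ and $\psi_j(1)\le1+4\delta_0\Delta$. So each $\psi_j$ maps $\mathcal I$ into itself, and $\mathcal G_0\subset\mathcal G$. This settles the case $\kappa\le1/2$.

Now let $\kappa>1/2$. We may assume that $d$ is large. Put $\chi(z)=(e^{\beta z}-1)/\beta$, with $\beta$ a large absolute constant. On $\mathcal G_0$,
$$
\psi_j(1)-1\le y_j:=\sum_i\chi(U_{ij}).
$$
Indeed, replacing each $U_{ij}$ by $z=\max(U_{ij},-2/\beta)$ increases (B.3), and $z+Kz^2\le\chi(U_{ij})$ for $\beta$ large, so (A.3) applies.

We have $\mathbb EU_{ij}=-(j-1)\alpha_i$. The index $i$ corresponding to the minimum in $d$ has $\alpha_i\ge1/(2d)$. The gamma moment generating function therefore gives
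$$
\mathbb Ey_j\le(K-\delta j)/d,\qquad \|y_j-\mathbb Ey_j\|_p\lesssim d^{-1/2}\qquad(j\le d).
$$
For the same index $i$, we have $U_{ij}\le-1/4$ for all $d<j\le J'$, outside an event of probability $\lesssim e^{-\delta d}$. This is automatic if $i=1$ or $2$, and is Chernoff's bound if $i=3$. On $\mathcal G_0$ it implies $y_j\le0$ for these $j$, provided $\delta_0$ is small.

Let $M\ge0$ be the largest sum of the $y_j$ over a subinterval of $[1,d]$, possibly empty. As long as $r_{j+1}\in\mathcal I$,
$$
(r_j-1)_+\le\big((r_{j+1}-1)_++y_j\big)_+ .
$$
So the preceding events, together with $M\le\Delta/100$, imply $\mathcal G$. It remains to prove that $\|M\|_p\lesssim d^{-1/3}$ for $p>6$.

Let $\Omega_i$ be the maximum of $l^{-1/3}|\sum(y_j-\mathbb Ey_j)|$ over subintervals of $[1,\min(2^i,d)]$, where $l$ is the length of the subinterval. Such an interval is a union of at most two dyadic intervals of each length $2^a\le l$. The Marcinkiewicz–Zygmund inequality gives
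$$
\|\Omega_i\|_p\lesssim d^{-1/2}\sum_{a\le i}2^{(i-a)/p}\,2^{a/2-a/3}\lesssim 2^{i/6}d^{-1/2}.
$$
If the right end of the interval lies in $(2^{i-1},2^i]$, its sum is at most
$$
\frac Kd+\Omega_il^{1/3}-\frac{\delta l2^i}{d}\ \le\ \frac Kd+K\min\Big(2^{i/3}\Omega_i,\ (d/2^i)^{1/2}\Omega_i^{3/2}\Big).
$$
The minimum has $L^p$ norm $\lesssim\min(2^{i/2}d^{-1/2},\,2^{-i/4}d^{-1/4})$. These bounds sum over $i$ to $O(d^{-1/3})$. ∎

*Proof of Lemma 3.* We may assume $d\Delta\ge1/2$. This holds when $\kappa\le1/2$, and the first claim is trivial if it fails.

For $a\ge1$, the quantile coupling with a standard normal $Z$ satisfies
$$
\Gamma_a=a+\sqrt a\,Z+O(1+Z^2). \tag{B.4}
$$
To see this, use the substitution of Temme [23]: $\Gamma_a=av$ and $\xi^2/2=v-1-\log v$, where $\xi$ has the sign of $v-1$. The density of $\xi$ is proportional to $e^{-a\xi^2/2}\,\xi/(v-1)$. The logarithmic derivative of $\xi/(v-1)$ is continuous and vanishes at $\pm\infty$, so it is bounded. By likelihood ratio ordering, $\xi$ lies stochastically between $N(-K/a,1/a)$ and $N(K/a,1/a)$. Hence $|\xi-Z/\sqrt a|\le K/a$, and (B.4) follows from $|v-1-\xi|\lesssim\xi^2$.

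The shapes at level $j$ differ from $b,c,s$ by $j-1$, and $\alpha_i\le\tau/\sqrt d$. Thus there are independent standard normal vectors $Z_j=(Z_{ij})_{i\le3}$, $j\ge1$, with
$$
|U_{ij}-\tau_iZ_{ij}|\lesssim\tau d^{-1/2}(j+\|Z_j\|^2)\qquad(j\le J').
$$
Let $z_j=\sum_{l\ge j}\kappa^{l-j}\sum_i\tau_iZ_{il}$. Its variance is $\sigma^2=\tau^2/(1-\kappa^2)\asymp\tau^2/\Delta$, so we may take $\tilde r=(1+z_{k+1})_+$.

We work on $\mathcal G$. Since $B_{J'}C_{J'}=0$, the map $\psi_{J'}$ is constant on $\mathcal I$ and equal to $r_{J'}$. So we may start the recursion from the value $1$ at level $J'+1$. Extend each $\psi_j$ from $\mathcal I$ to $\mathbb R$ linearly with slope $\kappa$. This preserves the Lipschitz bound and (A.3). Hence $e_j=r_j-1-z_j$ satisfies $e_{J'+1}=-z_{J'+1}$ and
$$
|e_j|\le\Big(1-\frac\Delta2\Big)|e_{j+1}|+K\Big[z_{j+1}^2+\frac{\tau}{\sqrt d}(j+\|Z_j\|^2)+\frac{\tau^2}{d}(j+\|Z_j\|^2)^2\Big].
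$$
Iterating gives $|e_{k+1}|\le\sum_lq_l(1+\xi_l^4)$. Here the $\xi_l$ are standard normal linear combinations of the $Z_{ij}$, and the $q_l\ge0$ are deterministic, with
$$
\sum_lq_l\lesssim\frac{\tau^2}{\Delta^2}+\frac{\tau}{\sqrt d\,\Delta^2}+\frac{\tau^2}{d\Delta^3}+\sigma e^{-d\Delta/2}\lesssim\sigma\zeta,\qquad\zeta=(d\Delta^3)^{-1/2}.
$$
Taking expectations and adding $\Pr(\mathcal G^c)\lesssim\tau^2$ proves the second claim.

For the first, put $\xi=z_{k+1}/\sigma$ and regress each $\xi_l$ on $\xi$. This gives $|e_{k+1}|\le K\sigma\zeta(Y+\xi^4)$ on $\mathcal G$, where $Y\ge0$ is independent of $\xi$ and $\mathbb EY\le1$. So, on $\mathcal G$, the events $\{r_{k+1}\le1+\sigma y\}$ and $\{\xi\le y\}$ can differ only if $|\xi-y|\le2K\zeta Y$ or $|\xi-y|\le2K\zeta\xi^4$. The first possibility has probability $\lesssim\zeta$ by independence. Splitting according to $i\le|\xi|<i+1$, the second has probability $\lesssim\zeta\sum_i(i+1)^4e^{-i^2/2}$. Lemma 2 bounds $\Pr(\mathcal G^c)$. ∎

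*Proof of Lemma 4.* Let $1\le j\le k$, so that $B_j$ has shape at least two. Write $\varphi_{j-1}(r)=\mu_{j-1}((r,\infty])$, where $\mu_{j-1}$ is a measure of mass at most one. Then $\varphi_j(r)=\int\Pr(\psi_j(r)<R)\,\mu_{j-1}(dR)$, and the event in the integrand is
$$
a_j-\kappa rC_j/c-B_j/(bR)>0 .
$$
Let $Y$ be the left side with the shape of $C_j$ raised by one, and let $f_Y$ be its density. Differentiating in $r$ and size-biasing $C_j$ gives
$$
|\varphi_j'(r)|=\int p_j(r,R)\,\mu_{j-1}(dR),\qquad p_j(r,R)=\kappa\,\frac{n-j}{c}\,f_Y(0).
$$
The density $f_Y$ is a convolution of log-concave densities. So it is log-concave, it is bounded by $K(\operatorname{Var}Y)^{-1/2}$, and its hazard rate is increasing.

For $j=1$,
$$
\operatorname{Var}Y\ge\tau_3^2+\frac{b+c}{w^2}+\frac1{bR^2}.
$$
Since $b+c\le sx$, the first two terms sum to at least $(1+\varepsilon x)(b+c)/w^2=\kappa/b+\kappa/c$. Also $\tau_3^2\ge\varepsilon/s$. Thus $\operatorname{Var}Y\ge\kappa/d$, which proves (a). The same bounds give $\tau^2\lesssim(1+R^2)\operatorname{Var}Y$, so
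$$
p_1(r,R)\lesssim(1+R)\,\kappa/\tau. \tag{B.5}
$$

We prove (b) in three steps.

*Step 1: a small-ball estimate.* Let $j\le J$ and $y\ge\kappa$, and assume $p\le\nu+1+j$ if $\varepsilon=1$. We claim that
$$
\Pr\big(a_j\le y(1+B_j/b+C_j/c)\big)\le K_p\,y^p, \tag{B.6}
$$
even when the shape of $C_j$ is raised by one. We may assume $y\le1$. By monotonicity we may replace $B_j,C_j$ by $B\sim\Gamma_b$ and $C\sim\Gamma_{c+1}$. Put
$$
\Xi=\frac{B+C}{w}+y\Big(1+\frac Bb+\frac Cc\Big),\qquad \Xi_0=\Xi-\frac{b+c}{w}.
$$
By (B.1), $\|\Xi_0\|_{2p}\lesssim\sqrt y$. The event in (B.6) is $xS_j/w\le\Xi$, or equivalently $1+\kappa\le\Xi_0+U_{3j}$.

Suppose that $\varepsilon=0$ or $b+c\ge w/4$. In the first case $\tau_3=0$. In the second, $sx\le9(b+c)$, so (B.1) gives $\tau_3^2\lesssim\kappa$. In both cases (B.2) and Markov's inequality give (B.6).

Otherwise, $\Pr(\Xi>1/2)\le\Pr(\Xi_0>1/4)\lesssim y^p$. Since $w\le sx$, the event implies $S_j\le s\,\Xi$, and (B.1) gives $\|\Xi\|_p\lesssim sy$. For $v\le1/2$, Chernoff's bound gives
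$$
\Pr(S_j\le sv)\le(ve^{1-v})^{\nu+1+j}\lesssim v^pe^{-\delta s}.
$$
Conditioning on $\Xi$ proves (B.6).

*Step 2: the derivative of $\varphi_k$.* Let $j\le k$, $r\le R_1$ and $R\ge R_0$, and put $y=1/R+\kappa(1+r)\le3/R_0$. Since $\nu\ge1$ when $\varepsilon=1$, (B.6) gives $\Pr(Y\le y)\lesssim y^{j+2}$. For $R_0$ large this probability is at most $1/2$. The increasing hazard rate gives $yf_Y(0)\le-\log\Pr(Y>y)$, so
$$
p_j(r,R)\lesssim\kappa\big(1/R+\kappa(1+r)\big)^{j+1}. \tag{B.7}
$$

We show by induction that $|\varphi_j'(r)|\lesssim\Lambda_j(1+r)^j$ on $[0,R_1]$. For $\Lambda_j=\kappa^j/\tau$, the case $j=1$ follows from (B.5) and (B.7). For $\Lambda_j=\Lambda\kappa^{j+1}$, the case $j=0$ is the hypothesis. In both cases $\Lambda_j=\kappa\Lambda_{j-1}\gtrsim\kappa^{j+1}$. For the inductive step, split the integral for $|\varphi_j'(r)|$ into three ranges.

- The range $R\le R_0$ contributes $\lesssim\Lambda_{j-1}\,\mathbb E[\psi_j'(r);\,\psi_j(r)\le R_0]\lesssim\Lambda_j$. Here we used $\psi_j'=\kappa(C_j/c)(b/B_j)\psi_j^2$ and $\mathbb E(b/B_j)\le j+1$.
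- By (B.7), the range $R_0<R\le R_1$ contributes $\lesssim\Lambda_j\big[1+(\kappa(1+r))^{j+1}R_1^j\big]\lesssim\Lambda_j(1+r)^j$.
- The range $R>R_1$ has mass at most one, and contributes $\lesssim\kappa(\kappa(1+r))^{j+1}\lesssim\Lambda_j(1+r)^j$.

Thus $\varphi_k$ is $K\Lambda_k$-Lipschitz on $[0,R_0]$, and $\varphi_k(R_0)-\varphi_k(r)\lesssim\Lambda_kV(r)$ for $R_0<r\le R_1$. The last bound also holds for $r>R_1$, because then $\Lambda_kV(r)\gtrsim1$. This proves (A.4).

*Step 3: the tail of $r_{k+1}$.* For $k<j\le J$, (B.6) gives
$$
\Pr(\psi_j(r)>R)\le K\big(1/R+\kappa(1+r)\big)^{k+2}, \tag{B.8}
$$
with $K$ independent of $R_0$. For $R_0<r\le R_1$, integration in $R$ yields
$$
\mathbb EV(\psi_j(r))\le K+KR_0^{-k-2}r^{k+1}\le V(r),
$$
provided $R_0$ is large. The inequality $\mathbb EV(\psi_j(r))\le V(r)$ is trivial for $r>R_1$. For $r\le R_0$ we have $V(\psi_j(r))\le V(\psi_j(R_0))$. Since $\psi_j$ is independent of $r_{j+1}$ and $r_{J+1}=0$,
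$$
\mathbb EV(r_{k+1})\le\sum_{k<j\le J}\mathbb EV(\psi_j(R_0)).
$$
By (B.8), $\min(\psi_j(R_0),R_1)$ has a bounded moment of order $k+3/2$. By (B.3), $\psi_j(R_0)>R_0$ forces $\max_iU_{ij}>1/(4R_0+8)$. Hölder's inequality therefore gives $\mathbb EV(\psi_j(R_0))\lesssim\sum_i\|(U_{ij})_+\|_p^4$ for some $p$ depending on $k$. By (B.2), the sum over $j$ is $\lesssim\tau^2$. ∎
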